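# ACTIVE SETS AND EXACT CONVERGENCE RATES OF SYMMETRIC AND TWO-BLOCK SPLITTING ALGORITHMS FOR THE AFFINE VARIATIONAL INEQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the matrix splitting algorithm, with subproblems solved exactly, for an affine variational inequality with symmetric matrix $M=B+C$ and feasible set $\{x\mid Ax\ge b\}$. It is shown that, if $B$ is symmetric positive definite, then the active sets of iterates $r$ and $r+2$ differ for at most $\nu$ values of $r$, where $\nu$ depends only on $A$, $B$, and $C$. The same holds for consecutive iterates if in addition $C$ is negative semidefinite, and for the two-block Gauss–Seidel method with positive definite diagonal blocks. Neither convexity, strict complementarity, nor solvability is assumed. For these splittings, the linear convergence theorem of Luo and Tseng becomes an identity: under its hypotheses, the error is eventually a finite sum of geometric sequences. Hence convergence is linear in the quotient sense in a suitable norm, and extrapolation eventually gives the limit exactly. With three Gauss–Seidel blocks, the active sets need never become periodic.

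**Key words.** affine variational inequality, matrix splitting, active set identification, degeneracy, linear convergence

**AMS subject classifications.** 90C20, 90C33, 65K15

## 1. Introduction

Let $M$ be a symmetric $n\times n$ matrix, let $q\in\mathbb R^n$, and let $X=\{x\in\mathbb R^n\mid Ax\ge b\}$ be nonempty. The associated affine variational inequality asks for an $x^*\in X$ with

$$\langle x-x^*,Mx^*+q\rangle\ge0\qquad\forall x\in X.\tag{1.1}$$

Its solution set $X^*$ consists of the stationary points over $X$ of the possibly nonconvex function $f(x)=\frac12\langle x,Mx\rangle+\langle q,x\rangle$. Given a splitting $M=B+C$ and a point $x^0\in X$, the matrix splitting algorithm determines $x^{r+1}\in X$ from

$$\langle x-x^{r+1},Bx^{r+1}+Cx^r+q\rangle\ge0\qquad\forall x\in X.\tag{1.2}$$

The splitting is called *regular* if $B-C$ is positive definite.

Luo and Tseng [LuT92, Thm. 3.2] proved that, if the splitting is regular, the subproblems are solvable, and $f$ is bounded below on $X$, then $\{x^r\}$ converges to a point of $X^*$ linearly in the root sense. Similar conclusions were later obtained for difference-of-convex algorithms [Tua15], [CLY18] and, through the Kurdyka–Łojasiewicz inequality, for many other descent methods [ABS13], [LiP18].

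More precise conclusions require knowledge of the active sets $I(x^r)$, where $I(x)=\{i\mid A_ix=b_i\}$. Once these settle, the iteration is an affine recurrence and can be solved. They are known to settle when the iterates converge to a point satisfying strict complementarity [CaM87], [BuM88], and the sharp local analyses in [TBZ16], [LFP17] rest on that assumption. Without it, the results known to us only confine the late active sets between two extremes [BuM94], [FMP18], which leaves room for endless irregular switching.

This paper makes two contributions. Both concern exact iterations in which either $B$ is symmetric positive definite, or the algorithm is the two-block Gauss–Seidel method with positive definite diagonal blocks.

(i) We show that the active sets always settle, up to a possible alternation of period two. Moreover, the number of departures from this pattern along the *entire* sequence is bounded by a constant independent of $q$, $b$, and $x^0$. The splitting need not be regular, $f$ need not be bounded below, and $X^*$ may be empty.

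(ii) Under the hypotheses of Luo and Tseng, we sharpen their estimate to the identity
$$x^r=x^*+\lambda_1^ru_1+\cdots+\lambda_t^ru_t\qquad\text{for all large }r,$$
where the $\lambda_j\in(-1,1)$ belong to a finite set determined by $A$, $B$, and $C$. This gives the exact rate, linear convergence in the quotient sense, and a finite formula for $x^*$.

The theorem of Luo and Tseng also covers inexact iterations and other regular splittings, and ours does not. Some restriction is unavoidable: both the settling of the active sets and the above identity fail for the Gauss–Seidel method with three blocks, even when $M$ is positive definite.

In §2 we bound the number of active set changes of an iteration that alternates between two polyhedra. In §3 we apply the bound to matrix splitting. Some open questions are collected in §4.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\angle(x,y)\in[0,\pi]$ is the angle between two nonzero vectors. For symmetric positive definite $D$, we put $\|x\|_D=\langle x,Dx\rangle^{1/2}$. The orthogonal projection onto a closed convex set $Z$ is $\Pi_Z$. We write $A_I$ and $b_I$ for the rows of $A$ and $b$ indexed by $I$, and $A^\dagger$ for the pseudoinverse of $A$.

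## 2. A bound on the number of active set changes

Let $U$ and $V$ be Euclidean spaces, possibly of dimension zero. A *structure* is a triple of linear maps $E:U\to V$, $A:U\to\mathbb R^{m_1}$, $A':V\to\mathbb R^{m_2}$. It has $m=m_1+m_2$ constraints. *Data* for the structure is a vector $(c,c',b,b')\in U\times V\times\mathbb R^{m_1}\times\mathbb R^{m_2}$ for which

$$X=\{x\in U\mid Ax\ge b\},\qquad Y=\{y\in V\mid A'y\ge b'\}$$

are nonempty. We denote the norm of this vector by $s$, and we put $K=\{x\mid Ax\ge0\}$ and $K'=\{y\mid A'y\ge0\}$.

A *run* is a sequence $z^k=(x^k,y^k)\in X\times Y$, indexed by an interval of integers, such that

$$y^k=\Pi_Y(Ex^k+c'),\qquad x^{k+1}=\Pi_X(E^Ty^k+c).\tag{2.1}$$

Its restriction to a subinterval is a *subrun*. Let $S_k=(I_k,J_k)$ list the constraints active at $x^k$ and at $y^k$. A *change* is an index $k$ with $S_{k+1}\ne S_k$. We will bound the number of changes in terms of the structure alone, and for this it suffices to consider finite runs. In this section the constants implied by $O(\cdot)$ depend only on the structure.

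Let $P_I$ be the orthogonal projector onto $\ker A_I$, and let $N_I=\{A_I^T\lambda\mid\lambda\ge0\}$. Define $P'_J$ and $N'_J$ from $A'$ in the same way. If $x=\Pi_X(p)$ has active set $I$, the Kuhn–Tucker conditions give

$$x-p\in N_I,\qquad x=P_Ip+A_I^\dagger b_I.\tag{2.2}$$

In particular,

$$\xi^k:=x^k-E^Ty^{k-1}-c\in N_{I_k},\qquad \zeta^k:=y^k-Ex^k-c'\in N'_{J_k}.\tag{2.3}$$

If $S_k=(I,J)$, then $x^k=P_Ix^k+A_I^\dagger b_I$. With $G=P'_JEP_I$ and $H=G^TG$, it follows from (2.2) that

$$y^k=Gx^k+e',\qquad\text{and}\qquad x^{k+1}=Hx^k+e\quad\text{if }S_{k+1}=S_k.\tag{2.4}$$

Here $e$ and $e'$ are $O(s)$ and depend only on $(I,J)$, the structure, and the data.

We begin with two known facts about projections, whose short proofs are included. Part (a) is a case of a result in [Yen95], and part (b) is the exposed face argument of [BuM94].

**LEMMA 2.1.** (a) *For all $p$, we have $\Pi_X(p)=\Pi_K(p)+O(\|b\|)$.*

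(b) *For every $\xi\in U$ there is an $\eta>0$, depending only on $A$ and $\xi$, with the following property. If $x=\Pi_X(p)$ and $\|(x-p)/t-\xi\|<\eta$ for some $t>0$, then $x$ minimizes $\langle\xi,\cdot\rangle$ over $X$. If moreover $\xi\ne0$, then some constraint is active at all the minimizers.*

*Proof.* (a) For $t\in[0,1]$, let $x(t)$ be the projection of $p$ onto the nonempty set $\{x\mid Ax\ge tb\}$. For each $I$, the values of $t$ for which the system
$$Ax\ge tb,\qquad A_Ix=tb_I,\qquad x-p\in N_I$$
is solvable form a closed interval, possibly empty. On this interval $x(t)=P_Ip+tA_I^\dagger b_I$. The intervals cover $[0,1]$, so $\|x(1)-x(0)\|\le\max_I\|A_I^\dagger\|\,\|b\|$.

(b) Take $\eta$ smaller than the distance from $\xi$ to each cone $N_I$ that does not contain it. By (2.2), we then have $\xi=A_I^T\lambda$ with $\lambda\ge0$, where $I$ is the active set at $x$. Thus
$$\langle\xi,\tilde x-x\rangle=\sum_{i\in I}\lambda_i(A_i\tilde x-b_i)\ge0\qquad\forall\tilde x\in X.$$
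Equality forces every constraint with $\lambda_i>0$ to be active at $\tilde x$. □

Part (a) gives

$$y^k=\Pi_{K'}(Ex^k)+O(s),\qquad x^{k+1}=\Pi_K(E^Ty^k)+O(s).\tag{2.5}$$

Hence $z^k$, $z^{k+1}$, and $\xi^{k+1}$ are all $O(\|x^k\|+s)$.

Put $\delta_k=\|z^{k+1}-z^k\|$. The next lemma is in the spirit of Kurdyka's length bound for gradient trajectories [Kur98]. What matters here is its uniformity in the data.

**LEMMA 2.2.** *If $R\ge s$ and $R>0$, then every run satisfies*
$$\sum_{k:\ \|x^k\|\le R}\delta_k=O(R).$$

*Proof.* The iteration (2.1) minimizes
$$\Phi(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\langle Ex,y\rangle-\langle c,x\rangle-\langle c',y\rangle$$
alternately over $X$ and $Y$. Strong convexity in each block gives

$$\Phi(z^k)-\Phi(z^{k+1})\ge\tfrac12\delta_k^2.\tag{2.6}$$

Fix $(I,J)$. It suffices to bound the sum over those $k$ with $\|x^k\|\le R$ and $S_{k+1}=(I,J)$. Let $Q$ be the orthogonal projector onto $\ker A_I\times\ker A'_J$, and put $g(z)=Q\nabla\Phi(z)$ and $W=Q(\nabla^2\Phi)Q$. For these $k$, (2.3) gives $g(z^{k+1})=(P_IE^T(y^k-y^{k+1}),0)$, so

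$$\|g(z^{k+1})\|\le\|E\|\delta_k.\tag{2.7}$$

If $z$ and $\tilde z$ both have active set $(I,J)$, then $g(z)-g(\tilde z)=W(z-\tilde z)$. Therefore the component $g_0$ of $g(z)$ in $\ker W$ is the same for all such $z$, and

$$\begin{aligned}\Phi(z)-\Phi(\tilde z)&=\tfrac12\langle g(z)+g(\tilde z),z-\tilde z\rangle\\&=\langle g_0,z-\tilde z\rangle+\tfrac12\langle g(z)+g(\tilde z),W^\dagger(g(z)-g(\tilde z))\rangle.\end{aligned}\tag{2.8}$$

Let $t$ be an integer power of $2$, and let $k_1<\dots<k_l$ be the indices under consideration for which $t\le\delta_k<2t$. By (2.6)–(2.8),
$$\tfrac12(l-1)t^2\le\Phi(z^{k_1+1})-\Phi(z^{k_l+1})=O(\|g_0\|R+t^2).$$
These indices therefore contribute at most $2tl=O(t+\|g_0\|R/t)$ to the sum. They exist only if $t=O(R)$ and, by (2.7), $\|g_0\|\le2\|E\|t$. Summing the two geometric series over such $t$ gives $O(R)$. □

Assume in the next three lemmas that $m\ge1$. Call a run *full* if every constraint is active at one of its iterates and inactive at another. Runs that are not full will be handled by induction, so the task is to limit the number of disjoint full subruns. A similar induction is used for products of projections in [Mes96].

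We will argue with sequences of runs that share a structure but may have different data. The number $j$ of a run in the sequence is usually suppressed, and limits are taken as $j\to\infty$.

**LEMMA 2.3.** *Consider a sequence of full subruns, each preceded by at least one iterate of its run. Suppose that, for some scalars $t_k>0$ which may depend on $j$, the vectors*
$$(Ax^k-b,\ A'y^k-b',\ \xi^k,\ \zeta^k)/t_k$$
*converge to a single vector, uniformly over the indices $k$ of the subrun. Then this vector is zero.*

*Proof.* A nonzero entry in the first two parts of the limit would make one constraint inactive throughout the subrun for large $j$. If the third or fourth part were nonzero, Lemma 2.1(b) would make one constraint active throughout the subrun for large $j$. Either conclusion contradicts fullness. □

Subtracting a fixed point $(\bar x,\bar y)\in U\times V$ from every iterate produces a run with the same active sets. Its data is obtained by subtracting

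$$(\bar x-E^T\bar y,\ \bar y-E\bar x,\ A\bar x,\ A'\bar y)\tag{2.9}$$

from $(c,c',b,b')$. We may thus arrange that the data is orthogonal to all vectors of the form (2.9). We then call it *centered*.

**LEMMA 2.4.** *For every $T\ge1$ there is an integer $N(T)$, depending only on $T$ and the structure, with the following property. In a run with centered data, at most $N(T)$ members of any family of disjoint full subruns contain an iterate with $\|x^k\|\le Ts$.*

*Proof.* If $s=0$, the run vanishes from the first such iterate onward, so there is at most one such member. Otherwise we may scale the data and the run so that $s=1$.

Suppose that there are runs with $l\to\infty$ such subruns. Choose indices $k_1<\dots<k_l$, one in each subrun, with $\|x^{k_i}\|\le T$. The intervals $[k_{2i-1},k_{2i+1})$ are disjoint. By Lemma 2.2, on one of them the sum of those $\delta_k$ with $\|x^k\|\le T+1$ is $O(T/l)$.

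Once this sum is less than $1$, induction on $k$ shows that $\|x^k\|\le T+1$ throughout $[k_{2i-1},k_{2i+1}]$. The whole path over this interval then has length $O(T/l)$. The interval contains subrun number $2i$ and the iterate preceding it.

Along a subsequence, these paths converge uniformly to a point $(\bar x,\bar y)$, and the data converges to a unit vector orthogonal to all vectors of the form (2.9). By Lemma 2.3 with $t_k=1$, this unit vector equals (2.9). This is a contradiction. □

The remaining case, in which the iterates are much larger than the data, is the main part of the argument.

**LEMMA 2.5.** *Suppose that there are an integer $\nu_0$ and a sequence of runs with the following properties. The $j$th run consists of $j$ consecutive full subruns, each having at most $\nu_0$ changes, and all its iterates satisfy $\|x^k\|>js$. Then there exist $u\ne0$ and $\mu>0$ such that*

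$$Au=0,\qquad A'Eu=0,\qquad E^TEu=\mu u.\tag{2.10}$$

*Proof.* Call the given full subruns *rounds*. Put
$$u^k=\frac{x^k}{\|x^k\|},\qquad\rho_k=\frac{\|x^{k+1}\|}{\|x^k\|},\qquad\omega_k=\|u^{k+1}-u^k\|.$$

*Step 1: an almost monotone quantity.* The function
$$h(u)=\tfrac12\|\Pi_{K'}(Eu)\|^2=\max_{y\in K'}\{\langle Eu,y\rangle-\tfrac12\|y\|^2\}$$
is convex, with gradient $E^T\Pi_{K'}(Eu)$. For $s=0$, the monotonicity of $h(u^k)$ is the usual ascent property of the generalized power method [JNRS10], [YiN20]. We need a version with a summable error.

Write $p=E^Ty^k+c=x^{k+1}-\xi^{k+1}$. By (2.5), $p/\|x^k\|=\nabla h(u^k)+O(s/\|x^k\|)$. With $I=I_{k+1}$, (2.3) gives
$$\langle\xi^{k+1},x^k\rangle\ge\langle\xi^{k+1},x^{k+1}\rangle=\langle\xi^{k+1},A_I^\dagger b_I\rangle=O(s\|x^k\|).$$
Consequently
$$\langle p,u^{k+1}-u^k\rangle\ge\tfrac12\|x^{k+1}\|\omega_k^2+\langle\xi^{k+1},x^{k+1}\rangle\Big(\frac1{\|x^k\|}-\frac1{\|x^{k+1}\|}\Big).$$
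Divide by $\|x^k\|$, and use the convexity of $h$ and the bound $\omega_k\le2\delta_k/\|x^k\|$. This gives

$$h(u^{k+1})-h(u^k)\ge\tfrac12\rho_k\omega_k^2-\epsilon_k,\tag{2.11}$$

where
$$0\le\epsilon_k=O\Big(\frac{s\delta_k}{\|x^k\|^2}+\Big|\frac s{\|x^k\|}-\frac s{\|x^{k+1}\|}\Big|\Big).$$

Let $R_0=\min_k\|x^k\|>js$. Applying Lemma 2.2 to each range $2^iR_0\le\|x^k\|<2^{i+1}R_0$, we obtain
$$\sum_k\frac{s\delta_k}{\|x^k\|^2}=O(s/R_0)=O(1/j).$$
Each decrease of the sequence $s/\|x^k\|$ is at most $s\delta_k/\|x^k\|^2$, and its total increase exceeds its total decrease by at most $1/j$. Hence $\sum_k\epsilon_k=O(1/j)$.

By (2.11), the sequence $h(u^k)+\sum_{i<k}\epsilon_i$ is nondecreasing, and it is bounded uniformly in $j$. Form $\lfloor\sqrt j\rfloor$ disjoint groups of $\lfloor\sqrt j\rfloor$ consecutive rounds, and retain only a group over which this sequence increases least. After passing to a subsequence, we have runs whose number of rounds tends to infinity and a scalar $\mu\ge0$ such that

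$$2h(u^k)\to\mu,\qquad\rho_k\omega_k^2\to0\qquad\text{uniformly in }k.\tag{2.12}$$

*Step 2: we have $\mu>0$ and*

$$x^{k+1}=\mu x^k+o(\|x^k\|)\qquad\text{uniformly in }k.\tag{2.13}$$

Suppose that $\mu=0$. Then (2.5) gives $\rho_k\to0$. Let $d=\dim U$, and label $d+2$ consecutive iterates $0,\dots,d+1$. Along a subsequence, their active sets are fixed and each $u^k$ converges to a unit vector $\hat u^k$. By (2.2),
$$x^{k+1}=H_kx^k+O(s),\qquad H_k=P_{I_{k+1}}E^TP'_{J_k}E.$$
Since $s/\|x^k\|\to0$, the vector $\hat u^k$ lies in the range of $H_{k-1}\cdots H_0$, where the empty product is the identity. Also $H_k\hat u^k=0$. Thus the rank of the product drops at each of $k=0,\dots,d$, which is impossible. Hence $\mu>0$.

Now choose any step $k$ in each run, and pass to any subsequence along which $u^k\to u$, $u^{k+1}\to u^+$, and $\rho_k\to\rho$. Then $u\in K$. With $v=\Pi_{K'}(Eu)$, we have $\rho u^+=\Pi_K(E^Tv)$, and so
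$$\rho\langle u^+,u\rangle\ge\langle E^Tv,u\rangle=\|v\|^2=\mu.$$
Thus $\rho>0$, and (2.12) gives $u^+=u$. The residual of a projection onto a cone is orthogonal to the projection, so $\rho=\langle E^Tv,u\rangle=\mu$. This proves (2.13).

*Step 3: the total turning is bounded.* Fix an integer $L$. In each late run, take $L$ consecutive rounds that include neither the first nor the last. Cut each of them into at most $\nu_0+1$ *arcs*, meaning intervals on which $S_k$ is constant.

Pass to a subsequence along which the number of arcs in each round and their active sets are fixed, and the directions $u^k$ at the ends of each arc converge. By (2.13), the end of one arc and the start of the next have the same limit. Let the $l$th arc lead from the limit $\bar u_{l-1}$ to the limit $\bar u_l$, and put $\varphi_l=\angle(\bar u_{l-1},\bar u_l)$. We claim that the angular diameter of the set of directions on the $l$th arc tends to $\varphi_l$, and that

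$$\sum_l\varphi_l\le2^m\pi.\tag{2.14}$$

An arc with a single iterate has diameter zero and contributes nothing. Consider an arc $[\alpha,\beta]$ with $\alpha<\beta$. Let $H$ and $e$ be as in (2.4), let $P$ be the orthogonal projector onto $\{x\mid Hx=\mu x\}$, and put $w=Pe$. Since $H$ is symmetric, (2.4) and (2.13) give

$$x^k=Px^k+o(\|x^k\|)\quad(\alpha\le k\le\beta),\qquad Px^{k+1}=\mu Px^k+w\quad(\alpha\le k<\beta).\tag{2.15}$$

If $\mu\ne1$, the vectors $Px^k-w/(1-\mu)$ are positive multiples of one another, and they differ from $x^k$ by $o(\|x^k\|)$. The diameter then tends to zero on every arc, and the claim follows.

Let $\mu=1$. Then $Px^k=Px^\alpha+(k-\alpha)w$. Along a line with direction $w\ne0$, the angle to $w$ is nonincreasing, and the angle between two nonzero points is the difference of their angles to $w$. With (2.15), this proves the assertion about diameters, the case $w=0$ being trivial. It also shows that, if $\varphi_l>0$, then $w\ne0$ for large $j$ and

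$$\angle(\bar u_{l-1},w)-\angle(\bar u_l,w)\to\varphi_l.\tag{2.16}$$

To compare different arcs, let $u$ be one of the finitely many $\bar u_l$. Put $v=\Pi_{K'}(Eu)$, $\xi=u-E^Tv$, and $\zeta=v-Eu$. Using the data of the $j$th run, define
$$\psi_j(u)=\langle u,c\rangle+\langle v,c'\rangle-\inf_{x\in X}\langle\xi,x\rangle-\inf_{y\in Y}\langle\zeta,y\rangle.$$

Suppose that indices $k$ in our $L$ rounds are chosen so that $u^k\to u$. By (2.5) and (2.13), after division by $\|x^k\|$, the vectors $x^{k+1}$, $y^k$, $\xi^k$, $\zeta^k$ tend to $u$, $v$, $\xi$, $\zeta$, respectively. For large $j$, Lemma 2.1(b) shows that $x^k$ and $y^k$ attain the two infima. Also, every constraint with $A_iu\ne0$ is inactive at $x^{k+1}$, so $\langle u,\xi^{k+1}\rangle=0$. In the same way $\langle v,\zeta^k\rangle=0$. Hence
$$\begin{aligned}\langle u,x^{k+1}\rangle&=\langle Eu,y^k\rangle+\langle u,c\rangle=\langle v,y^k\rangle-\langle\zeta,y^k\rangle+\langle u,c\rangle,\\ \langle v,y^k\rangle&=\langle E^Tv,x^k\rangle+\langle v,c'\rangle=\langle u,x^k\rangle-\langle\xi,x^k\rangle+\langle v,c'\rangle.\end{aligned}$$
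Adding these yields the exact relation $\langle u,x^{k+1}-x^k\rangle=\psi_j(u)$ for large $j$.

On an arc with $\varphi_l>0$, apply this relation at $k=\alpha$ and at $k=\beta-1$. By (2.15), both $\bar u_{l-1}$ and $\bar u_l$ lie in the range of $P$, so

$$\psi_j(\bar u_{l-1})=\|w\|\cos\angle(\bar u_{l-1},w),\qquad\psi_j(\bar u_l)=\|w\|\cos\angle(\bar u_l,w).\tag{2.17}$$

By (2.16), $\psi_j(\bar u_l)>\psi_j(\bar u_{l-1})$ for large $j$. If $\varphi_l=0$, the two values are equal because $\bar u_l=\bar u_{l-1}$. Thus, for large $j$, $\psi_j(\bar u_l)$ is nondecreasing in $l$.

Fix an active set. In a given run, all arcs with this active set share the same $w$. If $l<l'$ are two of them with $\varphi_l,\varphi_{l'}>0$, then (2.17) and monotonicity give
$$\angle(\bar u_l,w)\ge\angle(\bar u_{l'-1},w).$$
The left sides of (2.16) for these arcs are therefore the lengths of nonoverlapping subintervals of $[0,\pi]$. Their limits sum to at most $\pi$. There are at most $2^m$ active sets, which proves (2.14).

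*Step 4: conclusion.* By Step 3, for every $L$ there are arbitrarily late runs in which some round other than the first has angular diameter at most $(2^m\pi+1)/L$. Letting $L\to\infty$ and passing to a subsequence, we obtain rounds on which $u^k$ converges uniformly to a unit vector $u$.

Put $v=\Pi_{K'}(Eu)$. By (2.5) and (2.13), the vectors in Lemma 2.3 with $t_k=\|x^k\|$ converge uniformly to
$$(Au,\ A'v,\ u-E^Tv/\mu,\ v-Eu).$$
By that lemma the limit is zero, which gives (2.10). □

The preceding lemmas yield the main result of this section.

**THEOREM 2.6.** *For every structure $(E,A,A')$ there is an integer $\nu$ such that every run, for any data and any starting point, has at most $\nu$ changes.*

*Proof.* We use induction on $m+\dim U$. If $m=0$, there are no changes, so let $m\ge1$.

Suppose first that (2.10) has a solution with $u\ne0$ and $\mu>0$, and put $v=Eu$. The sets $X$ and $Y$ are invariant under translation along $u$ and $v$, respectively. Moreover, $E^Tv=\mu u$, $E$ maps $u^\perp$ into $v^\perp$, and $E^T$ maps $v^\perp$ into $u^\perp$. Hence the components of any run in $u^\perp\times v^\perp$ form a run of the restricted structure, with the same active sets. The induction hypothesis applies to that structure. We may therefore assume that (2.10) has no such solution.

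Consider a run that is not full. If some constraint is never active, we may delete it without affecting the projections. If constraint $i$ of $X$ is always active, we may project onto $X\cap\{x\mid A_ix=b_i\}$ instead of $X$. After a translation, this is a run of the structure obtained by restricting $E$ and $A$ to $\ker A_i$ and deleting row $i$. An always active constraint of $Y$ is treated in the same way, with $V$ replaced by $\ker A'_i$ and $E$ composed with the projector onto that subspace.

Only finitely many structures arise in this way, and each has $m-1$ constraints. By induction, there is a $\nu'$ such that every run that is not full has at most $\nu'$ changes.

Divide an arbitrary finite run, from left to right, into shortest possible full subruns and a remainder that is empty or not full. Each of these full subruns ceases to be full when its last iterate is removed, so it has at most $\nu_0=\nu'+1$ changes. If there are $l$ of them, the run has at most $(l+1)(\nu'+2)$ changes. It remains to bound $l$.

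Suppose that $l$ is unbounded. For each $j$, choose a run with $l\ge(N(j)+1)(j+1)$ and center its data. By Lemma 2.4, it has $j$ consecutive full subruns on which $\|x^k\|>js$ throughout. Lemma 2.5 now provides a solution of (2.10), contrary to our assumption. □

For example, take $U=V$, let $E$ be the identity, and let $c=c'=0$. Theorem 2.6 then says that alternating projections between two polyhedra, whether or not they intersect, change faces a number of times that is bounded in terms of the constraint normals alone.

## 3. Exact convergence analysis of the matrix splitting algorithm

We return to (1.1) and (1.2), with $M$ symmetric. We treat three types of splitting, and attach to each a period $p$ and a symmetric positive definite matrix $D$.

**(S1)** $B$ is symmetric positive definite. Here $p=2$ and $D=B$.

**(S2)** $B$ is symmetric positive definite and $C$ is negative semidefinite. Here $p=1$ and $D=B$.

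**(S3)** $A$ is block diagonal, so that $X=X_1\times X_2$, the corresponding diagonal blocks $M_{11}$ and $M_{22}$ are positive definite, and
$$B=\begin{pmatrix}M_{11}&0\\M_{21}&M_{22}\end{pmatrix}.$$
Here $p=1$ and $D=\operatorname{diag}(M_{11},M_{22})$.

In each case (1.2) has a unique solution. Type (S1) includes gradient projection with any fixed positive stepsize, and the projected Jacobi method when the diagonal of $M$ is positive. Type (S2) includes gradient projection with stepsize at most $1/\|M\|$, and the two difference-of-convex algorithms studied in [Tua15], [CLY18]. Type (S3) is the two-block Gauss–Seidel method.

The period two in (S1) has a precedent in the theory of symmetric neural networks, where an energy defined on pairs of consecutive states excludes longer cycles [GoO80], [MaW89]. The function $\Phi$ in Lemma 2.2 is an energy of that kind. Such an argument controls the limit points, but it does not decide which constraints are active during the approach to a degenerate limit. Theorem 2.6 supplies that information. What remains is to solve the recurrence between changes.

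**LEMMA 3.1.** *Suppose that a run of (2.1) has a constant active set for $\alpha\le k\le\beta$, where $\beta$ may be infinite. Let $G$ and $H$ be as in (2.4). Then, for $\alpha<k\le\beta$,*

$$x^k=w+kv+\sum_\mu\mu^ku_\mu,\qquad y^k=w'+kGv+\sum_\mu\mu^kGu_\mu,\tag{3.1}$$

*where $\mu$ ranges over the distinct eigenvalues of $H$ other than $0$ and $1$, all of which are positive. The vectors $u_\mu$ are mutually orthogonal, as are the vectors $Gu_\mu$, and $\|Gu_\mu\|^2=\mu\|u_\mu\|^2$.*

*Proof.* Project $x^{k+1}=Hx^k+e$ onto the eigenspaces of $H=G^TG$. The component for the eigenvalue $0$ is constant for $k>\alpha$, and the component for $1$ is affine in $k$. The component for any other $\mu$ is a constant plus $\mu^ku_\mu$, where $Hu_\mu=\mu u_\mu$. The remaining assertions follow from (2.4) and $\langle Gu_\mu,Gu_{\mu'}\rangle=\mu\langle u_\mu,u_{\mu'}\rangle$. □

We first describe the whole sequence of iterates, with no assumption beyond the type of splitting.

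**THEOREM 3.2.** *Let $M$ be symmetric, and let the splitting be of type* (S1), (S2), *or* (S3). *There exist an integer $\nu$ and a finite set $\Lambda\subset(0,\infty)\setminus\{1\}$, depending only on $A$, $B$, and $C$, such that the following hold for all $q$, $b$, and $x^0\in X$.*

(a) *The iterates of (1.2) satisfy $I(x^{r+p})=I(x^r)$ for all but at most $\nu$ values of $r$.*

(b) *The nonnegative integers can be divided into at most $\nu$ intervals such that, for $k$ in any one of them and $0\le i<p$,*

$$x^{pk+i}=w_i+kv_i+\sum_{\mu\in\Lambda}\mu^ku_{i,\mu}.\tag{3.2}$$

*The coefficient vectors depend on the interval. For each $i$, the vectors $u_{i,\mu}$ are orthogonal in the inner product defined by $D$, so at most $n$ of them are nonzero.*

*Proof.* In the first two cases, put
$$\tilde x^r=B^{1/2}x^r,\qquad\tilde X=B^{1/2}X,\qquad F=-B^{-1/2}CB^{-1/2},\qquad c=-B^{-1/2}q.$$
The matrix $F$ is symmetric, and (1.2) reads $\tilde x^{r+1}=\Pi_{\tilde X}(F\tilde x^r+c)$.

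In case (S1), the pairs $(\tilde x^{2k},\tilde x^{2k+1})$ form a run with $E=F$, $c'=c$, and both polyhedra equal to $\tilde X$.

In case (S2), $F$ is positive semidefinite. The pairs $(\tilde x^k,F^{1/2}\tilde x^k)$ form a run with $E=F^{1/2}$, $c'=0$, and polyhedra $\tilde X$ and $\mathbb R^n$.

In case (S3), the pairs $(M_{11}^{1/2}x_1^k,M_{22}^{1/2}x_2^k)$, $k\ge1$, form a run with polyhedra $M_{11}^{1/2}X_1$ and $M_{22}^{1/2}X_2$ and with
$$E=-M_{22}^{-1/2}M_{21}M_{11}^{-1/2},\qquad c=-M_{11}^{-1/2}q_1,\qquad c'=-M_{22}^{-1/2}q_2.$$

In each case the structure depends only on $A$, $B$, and $C$, and the change of variables preserves active sets. Part (a) follows from Theorem 2.6.

For (b), let $\Lambda$ consist of the eigenvalues, other than $0$ and $1$, of the finitely many matrices $H$. Apply Lemma 3.1 between successive changes. Treat the first index of each such interval, and the index $0$ in case (S3), as an interval by itself, and enlarge $\nu$ accordingly. □

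Formula (3.2) holds when the iterates diverge as well. For nonexpansive iterations, half-line descriptions of divergent orbits are given in [Koh80], [JMV23]. The iteration (1.2) need not be nonexpansive, and (3.2) has no remainder term.

We now add the hypotheses of Luo and Tseng.

**THEOREM 3.3.** *In the setting of Theorem 3.2, suppose that the splitting is regular and that $f$ is bounded below on $X$. Then there exist $x^*\in X^*$ and an index $r_0$ with the following properties.*

(a) *There are $t\le pn$ distinct real numbers $\lambda_j$, with $0<|\lambda_j|<1$ and $\lambda_j^p\in\Lambda$, and nonzero vectors $u_j$ such that*

$$x^r=x^*+\sum_{j=1}^t\lambda_j^ru_j\qquad\forall r\ge r_0.\tag{3.3}$$

(b) *Either $t=0$, so that the algorithm terminates, or $\rho=\max_j|\lambda_j|$ satisfies*
$$\|x^{r+1}-x^*\|_D\le\rho\|x^r-x^*\|_D\quad\forall r\ge r_0,\qquad\lim_{r\to\infty}\frac{\|x^{r+1}-x^*\|_D}{\|x^r-x^*\|_D}=\rho.$$

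(c) *For every $r\ge r_0$, the linear system*

$$\sum_{l=0}^n\gamma_l=1,\qquad\sum_{l=0}^n\gamma_l\big(x^{r+p(l+1)}-x^{r+pl}\big)=0\tag{3.4}$$

*is solvable, and each of its solutions satisfies $x^*=\sum_{l=0}^n\gamma_lx^{r+pl}$.*

*Proof.* Put $\Delta^r=x^{r+1}-x^r$. As in [LuT92], taking $x=x^r$ in (1.2) gives
$$f(x^{r+1})-f(x^r)\le-\tfrac12\langle\Delta^r,(B-C)\Delta^r\rangle,$$
so $\Delta^r\to0$. On the last interval of Theorem 3.2(b), it follows that
$$v_i+\sum_\mu(\mu-1)\mu^ku_{i,\mu}\to0\qquad\text{as }k\to\infty.$$
Hence $u_{i,\mu}=0$ for $\mu>1$, and $v_i=0$. If $p=2$, then $\Delta^r\to0$ also forces $w_0=w_1$. Thus $x^r\to x^*:=w_0$, and passing to the limit in (1.2) shows that $x^*\in X^*$. Let $r_0$ be the first index of the iterates covered by the last interval.

If $p=1$, (3.2) is now (3.3). If $p=2$, put $\lambda=\sqrt\mu$ and note that, for $r=2k+i$,
$$\mu^ku_{i,\mu}=\tfrac12\lambda^r\big(u_{0,\mu}+u_{1,\mu}/\lambda\big)+\tfrac12(-\lambda)^r\big(u_{0,\mu}-u_{1,\mu}/\lambda\big).$$
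Discarding the zero terms proves (a).

Let $u_\mu$ be the vectors of Lemma 3.1 for the final stretch of the associated run. By the orthogonality relations in that lemma, for $r\ge r_0$ the quantity $\|x^r-x^*\|_D^2$ equals
$$\sum_\mu\mu^r\|u_\mu\|^2,\qquad\sum_\mu\mu^{2r}\|u_\mu\|^2,\qquad\sum_\mu\mu^{2r}(1+\mu)\|u_\mu\|^2$$
in cases (S1), (S2), and (S3), respectively. If $t>0$, each is a sum of geometric sequences with nonnegative coefficients, and the largest ratio that occurs is $\rho^2$. This proves (b).

Finally, fix $r\ge r_0$. By (3.2),
$$x^{r+pl}-x^*=\sum_\mu\mu^l\hat u_\mu\qquad\forall l\ge0,$$
where the sum has at most $n$ terms, each $\mu$ is less than $1$, and the $\hat u_\mu$ are linearly independent. Put $\gamma(\tau)=\sum_l\gamma_l\tau^l$. Then (3.4) says exactly that $\gamma(1)=1$ and that $\gamma(\mu)=0$ for each of these $\mu$. The polynomial $\prod_\mu(\tau-\mu)/(1-\mu)$ is one solution. Every solution gives
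$$\sum_l\gamma_lx^{r+pl}=x^*+\sum_\mu\gamma(\mu)\hat u_\mu=x^*.\qquad\square$$

The formula in (c) is the polynomial extrapolation of Cabay and Jackson [CaJ76], which was designed for linear iterations. Here it is eventually exact for a projected iteration, however degenerate the limit.

The uniformity of $\nu$ also allows the iteration to be advanced many steps at a time, from any starting point.

**COROLLARY 3.4.** *Fix $A$, $B$, and $C$ as in Theorem 3.2. Given finitely many real constants that depend only on these matrices, the iterate $x^r$, $r\ge2$, can be computed from $q$, $b$, and $x^0$ with $O(\log^2r)$ exact arithmetic operations and comparisons. The implied constant depends only on $A$, $B$, and $C$.*

*Proof.* We work with the associated run. A single step costs $O(1)$, by enumeration of the active sets. By Theorem 2.6 and (3.1), it suffices to locate the next change after a given index $\alpha$, up to index $r$, at a cost of $O(\log^2r)$.

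Continue the recurrence (2.4) for $S_\alpha=(I,J)$. It reproduces the run, with unchanged active set, exactly as long as the constraints outside $I$ and $J$ hold strictly and the vectors (2.3) lie in $N_I$ and $N'_J$. These are $O(1)$ linear sign conditions. For $k\ge\alpha+2$, each concerns a scalar sequence
$$g(k)=a+a'k+\sum_{l=1}^ta_l\mu_l^k,\qquad t\le n,\quad\mu_l>0.$$
Such a sequence can be evaluated at a cost of $O(\log r)$ by repeated squaring.

We claim that $O(\log r)$ evaluations divide $[\alpha+2,r]$ into $O(1)$ intervals on each of which $g$ is positive, zero, or negative. For $t=0$, use bisection. For $t>0$, the sequence $g(k+1)-\mu_tg(k)$ has the same form with $t-1$ exponentials, so the claim holds for it by induction. On each of its intervals, $\mu_t^{-k}g(k)$ is monotone, and bisection determines the signs of $g$. This proves the claim, and the first violated condition can then be read off. □

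Theorem 3.2 also applies to iterative soft thresholding for the lasso problem of minimizing $\frac12\|Zw-d\|^2+\tau\|w\|_1$, with $\tau\ge0$. Let $x\ge0$ list the positive and negative parts of $w$, so that $w=Rx$ with $R=(\mathrm{Id},-\mathrm{Id})$. With stepsize $\sigma>0$, the iteration is
$$x^{r+1}=\max\{0,\ R^T(\mathrm{Id}-\sigma Z^TZ)Rx^r+\sigma R^TZ^Td-\sigma\tau\mathbf 1\}.$$
This is of type (S2) when $\sigma\|Z\|^2\le1$. For such stepsizes, the number of changes in the sign pattern of $w^r$ is therefore bounded in terms of $Z$ and $\sigma$ alone.

The following examples show that neither the period two nor the restriction on the splitting can simply be dropped.

*Example* 3.1. Let $X=[0,\infty)^2$, $q=0$, $B=\mathrm{Id}$, and
$$M=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.$$
The splitting is regular and of type (S1). The iterates starting from $(1,0)$ are $(0,\frac12),(\frac14,0),(0,\frac18),\dots$. Their active sets alternate forever, and neither is the active set of the limit.

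*Example* 3.2. Let $X=[0,\infty)^6$, put $t_i=x_{2i-1}-x_{2i}$ for $i=1,2,3$, and let
$$f(x)=\tfrac12\|x\|^2+\tfrac14(t_1t_2+t_1t_3+t_2t_3).$$
The distinct eigenvalues of $M$ are $\frac12$, $1$, and $2$. Apply the Gauss–Seidel method with the three blocks $(x_{2i-1},x_{2i})$. The diagonal blocks of $M$ are identities, so this splitting is regular and coincides with the point Gauss–Seidel splitting.

The update of block $i$ sets $t_i=-\frac14\sum_{l\ne i}t_l$ and makes $x_{2i-1}$ and $x_{2i}$ the positive and negative parts of $t_i$. One sweep gives
$$\begin{pmatrix}t_2^{r+1}\\t_3^{r+1}\end{pmatrix}=\frac1{64}\begin{pmatrix}4&-12\\3&7\end{pmatrix}\begin{pmatrix}t_2^r\\t_3^r\end{pmatrix}.$$
The eigenvalues of this matrix are $e^{\pm\mathrm i\theta}/8$, where $2\cos\theta=11/8$. Since $11/8$ is not an algebraic integer, $\theta/\pi$ is irrational.

If $t_3^0\ne0$, then $t_3^r=a\,8^{-r}\cos(r\theta+\theta_0)$ with $a\ne0$. This sequence takes both signs infinitely often along every arithmetic progression. Hence $I(x^r)$ is not eventually periodic, with any period. Also (3.3) fails, because it would make the sign of $t_3^{2k}$ eventually constant.

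## 4. Concluding remarks

For symmetric $M$ and exact splittings of types (S1)–(S3), the sequence of iterates consists of a bounded number of explicitly solvable pieces. The bound does not depend on the linear term, the right-hand side, or the starting point. For regular splittings with $f$ bounded below, the last piece gives the exact form of the convergence established in [LuT92], without strict complementarity.

Several questions remain. The proof of Theorem 2.6 uses compactness and gives no numerical value for $\nu$. Can $\nu$ be bounded in terms of the numbers of variables and constraints alone? The *time* of the last change admits no uniform bound, as the iteration $x^{r+1}=\max\{0,x^r-1\}$ shows. It would also be useful to characterize all splittings whose active sets must become periodic. Example 3.2 excludes the general Gauss–Seidel method, but leaves open such cases as underrelaxation with two blocks.
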